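# The Sharp Conditioning Constant of Planar Vandermonde Operators with Radial Weights of Finite Second-Order Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gabet, Ferreira Da Costa and Lee enclosed the Gram spectrum of a radially weighted Vandermonde operator in an interval whose width decays like $\Delta^{-1}$, where $\Delta$ is the node separation. We determine how far this can be improved in the plane for continuous profiles $\varphi$ whose second-order variation $V=\int\rho^{-1/2}\,\mathrm d|D(\rho\varphi')|$ is finite. The error is at most $\gamma V\Delta^{-5/2}$, where $\gamma\approx0.918$ is expressed through the Epstein zeta function of the hexagonal lattice. This constant is optimal at both ends of the spectrum. We also find the exact large-separation asymptotics of the worst-case error for the conical, circular-pupil and Gaussian profiles. The lower bounds use perturbed hexagonal patches in which all pairwise interactions have the same sign. The upper bounds rest on a sharp Hilbert-type inequality: for every $s>2$, the hexagonal lattice maximizes the norm of the off-diagonal kernel $|\boldsymbol x-\boldsymbol y|^{-s}$ among unit-separated planar sets. For the ideal low-pass filter, only a lower bound is obtained.

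**Keywords:** Vandermonde operators, radial weights, sharp constants, Hilbert-type inequalities, hexagonal lattice, Neumann bracketing

## 1. Introduction

The stability of amplitude recovery for point sources observed through an isotropic instrument is governed by the operator $\boldsymbol\Phi_{\boldsymbol\tau}:\mathbb C^r\to\ell^2(\mathbb Z^2)$ given by

$$
[\boldsymbol\Phi_{\boldsymbol\tau}\boldsymbol a]_{\boldsymbol k}=w_{\boldsymbol k}\sum_{j=1}^r a_j\,\mathrm e^{2\pi\mathrm i\langle\boldsymbol k/T,\boldsymbol\tau_j\rangle},\qquad |w_{\boldsymbol k}|^2=\varphi(|\boldsymbol k|/T).\tag{1}
$$

The nodes $\boldsymbol\tau_j$ lie on a square torus of side $T$, and $\varphi$ is the radial profile. When the nodes are far apart, the Gram matrix is close to a multiple of the identity. We ask how large the difference can be at a prescribed separation $\Delta$.

In dimension one, the question is treated with Beurling–Selberg functions; see Vaaler [2] and Moitra [3]. In higher dimensions, Kunis and Potts [4] combined kernel decay with packing estimates, and Li [5] bounded the smallest singular value for ball- and cube-shaped frequency sets. Gabet, Ferreira Da Costa and Lee [1] superposed the ball approximants of Holt and Vaaler [6]. They obtained a two-sided bound in every dimension for profiles of bounded variation with finite weighted cost. For a fixed profile, its error $W_\Delta$ has order $\Delta^{-1}$. They note that their constant is not claimed to be optimal. Their continuous examples are the conical taper, the squared transfer function of a circular pupil, and the Gaussian.

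The closest earlier inequalities are those of Carneiro and Littmann [7, Theorem 4]. In the plane, these bound the Hermitian form with kernel $|\boldsymbol x-\boldsymbol y|^{-s}$, $2<s<3$, on separated sets. The constants are errors of optimal bandlimited envelopes, and they are not asserted to be approached by point sets. Gonçalves, Kelly and Madrid [8] obtained related inequalities from Gaussian approximants with spectrum in a box.

Finding the best constant contains a crystallization problem. With equal amplitudes, it asks for the ground-state energy of hard disks attracting each other by an inverse power. Heitmann and Radin [9] treated contact attraction, and Theil [10] treated a class of sharply localized potential wells; see the survey of Blanc and Lewin [11]. The recent universal optimality theorem for the hexagonal lattice [12] concerns the opposite extremum, namely the minimum of a repulsive energy at fixed density. Hard cores with Coulomb charges of both signs are studied in [13], where the optimum is a checkerboard. To our knowledge, none of these works gives the best constant in the inequality above.

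The main contribution is a planar analogue of the estimate of [1], for continuous profiles of finite second-order variation, with the best possible constant. Its rate $\Delta^{-5/2}$ cannot be reached by bandlimited envelopes. We also determine the leading term of the worst-case error for each of the three continuous examples of [1] in the plane. In every case, the lower bound comes from nodes close to a hexagonal lattice. The matching upper bound comes from the solution of the hard-disk problem for all exponents $s>2$ and arbitrary amplitudes.

Several ingredients are classical. We smear point charges as Onsager did [14], use Neumann bracketing [15], and truncate Voronoi cells as in the packing bounds of Fejes Tóth and Rogers [16, 17]. Test functions are transplanted in the spirit of Pólya and Schiffer [18]. Aligning Bessel phases goes back to Hardy's lower bounds for lattice-point errors [19]. The step specific to this paper is an angular compression that compares each piece of an arbitrary Voronoi cell with one twelfth of the regular hexagon.

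Section 2 states the results and works out the examples. Section 3 proves the hexagonal inequality. Section 4 constructs the extremal nodes and proves the spectral statements. Section 5 lists what remains open. Two Fourier identities are verified in the appendices.

**Algebraic notation.** Vectors and matrices are in boldface, $|\cdot|$ is the Euclidean norm on $\mathbb R^2$, and $\preceq$ is the semidefinite order. A set is $\Delta$-separated if its distinct points are at distance at least $\Delta$.

**Standing notation.** We use $\widehat f(\boldsymbol x)=\int f(\boldsymbol\xi)\mathrm e^{-2\pi\mathrm i\langle\boldsymbol\xi,\boldsymbol x\rangle}\mathrm d\boldsymbol\xi$ and write $\nabla^2$ for the Laplacian. An almost periodic function is a uniform limit on $\mathbb R$ of trigonometric polynomials with real frequencies. The hexagonal lattice $\Lambda$ is generated by $(1,0)$ and $(1/2,\sqrt3/2)$. For $s>2$, set

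$$
Z(s):=\sum_{\boldsymbol\lambda\in\Lambda\setminus\{0\}}|\boldsymbol\lambda|^{-s}=6\,\zeta(s/2)\,L(s/2,\chi_{-3}),
$$

and set $Z(s):=+\infty$ for $0<s\le2$. Numerically, $Z(5/2)\approx18.12$ and $Z(3)\approx11.03$.

## 2. Main results

### 2.1. The optimal spectral error

A *profile* is a function $\varphi:[0,+\infty[\,\to[0,+\infty[$ such that $f(\boldsymbol\xi):=\varphi(|\boldsymbol\xi|)$ has finite positive energy $E:=\int_{\mathbb R^2}f$. Its *kernel* $h$ is defined by $\widehat f(\boldsymbol x)=h(|\boldsymbol x|)$, so that $h(0)=E$.

A configuration $(T,\boldsymbol\tau)$ is *$\Delta$-admissible* if $T\ge\Delta$ and

$$
|\boldsymbol\tau_j-\boldsymbol\tau_\ell+T\boldsymbol q|\ge\Delta\qquad(j\ne\ell,\ \boldsymbol q\in\mathbb Z^2).
$$

Equivalently, its separation in the sense of [1] is at least $\Delta$. Define

$$
\mathcal E^\pm(\Delta):=\sup\ \pm\bigl(T^{-2}\|\boldsymbol\Phi_{\boldsymbol\tau}\boldsymbol a\|_2^2-E\bigr),\qquad \mathcal E:=\max\{\mathcal E^+,\mathcal E^-\},
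$$

where the supremum runs over all $r$, all $\Delta$-admissible configurations and all unit vectors $\boldsymbol a$. Thus $\mathcal E(\Delta)$ is the smallest error that can replace $W_\Delta$ in [1, Theorem 2.1] for all these configurations.

**Theorem 2.1 (Sharp second-order bound).** *Let $\varphi$ be a continuous profile, locally absolutely continuous on $]0,+\infty[$. Suppose that the distribution $\mu:=D(\rho\varphi')$ is a Radon measure on $]0,+\infty[$ with*

$$
V:=\int_{]0,+\infty[}\rho^{-1/2}\,\mathrm d|\mu|(\rho)<+\infty .
$$

*Put $\gamma:=Z(5/2)/(2\pi^2)\approx0.918$.*

*(i) Every $\Delta$-admissible configuration satisfies*

$$
T^2\bigl(E-\gamma V\Delta^{-5/2}\bigr)\boldsymbol I_r\preceq\boldsymbol\Phi_{\boldsymbol\tau}^*\boldsymbol\Phi_{\boldsymbol\tau}\preceq T^2\bigl(E+\gamma V\Delta^{-5/2}\bigr)\boldsymbol I_r.\tag{2}
$$

*(ii) Fix $\Delta>0$. If $\gamma$ is replaced by a smaller number, each inequality in (2) fails for some $\Delta$-admissible configuration and some nonincreasing, compactly supported profile of this class.*

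*(iii) If $\mu$ has no singular continuous part, then*

$$
\lim_{\Delta\to+\infty}\Delta^{5/2}\mathcal E(\Delta)=\gamma\,\sup_{t\in\mathbb R}\Bigl|\sum_{\rho>0}\frac{\mu(\{\rho\})}{\sqrt\rho}\cos\Bigl(2\pi\rho t-\frac\pi4\Bigr)\Bigr|.\tag{3}
$$

Part (iii) covers every continuous, compactly supported, piecewise $C^2$ profile. The atom $\mu(\{\rho\})$ is $\rho$ times the jump of $\varphi'$ at $\rho$. The limit is therefore positive as soon as the profile has a corner at a positive radius.

Theorem 2.1 follows from a statement about the tail of the kernel. Write

$$
N_s(\Delta):=\sup_{t\ge\Delta}t^s|h(t)|,
$$

and consider the condition

$$
t^sh(t)=P(t)+o(1)\quad(t\to+\infty),\qquad P\text{ real and almost periodic}.\tag{4}
$$

**Theorem 2.2 (Exact worst-case error).** *Let $s>2$, and let $\varphi$ be a continuous profile with $N_s(1)<+\infty$.*

*(i) For every $\Delta>0$, we have $\mathcal E(\Delta)\le Z(s)N_s(\Delta)\Delta^{-s}$.*

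*(ii) Under (4), $\Delta^s\mathcal E(\Delta)\to Z(s)\|P\|_\infty$ as $\Delta\to+\infty$.*

*(iii) If moreover $\sup P=-\inf P>0$, then both $\Delta^s\mathcal E^\pm(\Delta)$ have this limit, and the supremum of the condition number over $\Delta$-admissible configurations is*

$$
\sup\kappa_2(\boldsymbol\Phi_{\boldsymbol\tau})=1+\frac{Z(s)\|P\|_\infty+o(1)}{E\,\Delta^{s}}.
$$

Both theorems are proved in Section 4.

**Remark 2.3 (Bandlimited envelopes do not give (2)).** Suppose that $\mu$ has an atom. Assume that integrable functions $M_\Delta$ with spectrum in the disk of radius $\Delta$ satisfy $\|f-M_\Delta\|_1=O(\Delta^{-2-\varepsilon})$ for some $\varepsilon>0$. Bernstein's inequality gives
$$\|\nabla^2(M_{2^{n+1}}-M_{2^n})\|_1=O(2^{-n\varepsilon}),$$
so $\nabla^2f\in L^1$. This is impossible, since $\nabla^2f$ charges a circle (Appendix B). Hence no choice of majorants or minorants in the method of [1] yields an exponent larger than $2$.

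### 2.2. Conical, circular-pupil and Gaussian profiles

We now treat the three continuous examples of [1].

**Corollary 2.4 (Conical taper).** *For $\varphi(\rho)=(1-\rho/R)_+$, as $R\Delta\to+\infty$,*

$$
\frac{\mathcal E^+(\Delta)}E\sim\frac{\mathcal E^-(\Delta)}E\sim\sup\kappa_2(\boldsymbol\Phi_{\boldsymbol\tau})-1\sim\frac{3Z(5/2)}{2\pi^3}\,(R\Delta)^{-5/2}.
$$

*Proof.* By dilation we may take $R=1$. Then $E=\pi/3$, and $\mu$ is the unit mass at $1$ minus Lebesgue measure on $]0,1[$. By (B.3), condition (4) holds with $s=5/2$ and $P(t)=-(2\pi^2)^{-1}\cos(2\pi t-\pi/4)$. Apply Theorem 2.2(iii). ∎

The constant is approximately $0.877$. The estimate of [1] for this profile is $W_\Delta/E\sim3/(R\Delta)$.

**Corollary 2.5 (Circular pupil).** *Fix $R>0$. Let $\varphi(\rho)=H(\rho/R)^2$, where $H(v)=\frac4\pi\int_v^1\sqrt{1-y^2}\,\mathrm dy$ for $v\le1$ and $H(v)=0$ for $v>1$. Then*

$$
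\mathcal E(\Delta)\sim\frac{2Z(3)}{\pi^3R\,\Delta^{3}},\qquad\Delta\to+\infty.
$$

*Proof.* We have $\varphi(0)=1$ and $\varphi'(0)=-b$, with $b=8/(\pi R)$. Set $g(\boldsymbol\xi):=f(\boldsymbol\xi)-\mathrm e^{-b|\boldsymbol\xi|}$. Near the origin, $g$ is a power series in $|\boldsymbol\xi|$ with no constant or linear term. Just below the cutoff, $\varphi$ is $(R-\rho)^3$ times an analytic function. Thus the distributional derivatives of $g$ of order three are integrable, and $|\boldsymbol x|^3\widehat g(\boldsymbol x)\to0$.

The transform of $\mathrm e^{-b|\boldsymbol\xi|}$ is $2\pi b\,(b^2+4\pi^2|\boldsymbol x|^2)^{-3/2}$. So (4) holds with $s=3$ and the constant $P=b/(4\pi^2)$. Apply Theorem 2.2(ii). ∎

**Corollary 2.6 (Gaussian).** *For $\varphi(\rho)=\mathrm e^{-\pi\rho^2}$ and every $\Delta>\pi^{-1/2}$,*

$$
6\,\mathrm e^{-\pi\Delta^2}\le\mathcal E(\Delta)\le Z(2\pi\Delta^2)\,\mathrm e^{-\pi\Delta^2}.
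$$

*In particular, $\mathcal E(\Delta)\sim6\,\mathrm e^{-\pi\Delta^2}$ as $\Delta\to+\infty$.*

*Proof.* Take $s=2\pi\Delta^2$ in Theorem 2.2(i). The function $t^s\mathrm e^{-\pi t^2}$ is maximal at $t=\Delta$, which gives the upper bound. For the lower bound, apply (11) below to growing patches of $\Delta\Lambda$ and keep only nearest neighbors. Finally, $Z(s)\to6$ as $s\to+\infty$. ∎

At $\Delta=2$, both bounds round to $2.09\cdot10^{-5}$. At this separation, the lower spectral bound of [1] is zero. The Gaussian-specific enclosure derived there from [8] has an error of about $7.5\cdot10^{-3}$.

**Remark 2.7 (Rougher cutoffs).** For $\varphi(\rho)=(1-\rho^2)_+^\alpha$ with $\alpha\ge0$, the kernel is
$$h(t)=\pi^{-\alpha}\Gamma(\alpha+1)\,t^{-1-\alpha}J_{1+\alpha}(2\pi t);$$
see [20, Chapter IV]. Theorem 2.2 and Proposition 4.3 give

$$
\lim_{\Delta\to+\infty}\Delta^{\alpha+3/2}\mathcal E^\pm(\Delta)=\pi^{-\alpha-1}\Gamma(\alpha+1)\,Z(\alpha+\tfrac32).
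$$

The limit is finite exactly when $\alpha>1/2$. For $\alpha\le1/2$, which includes the ideal low-pass filter, this is only a lower bound and does not determine the order of $\mathcal E$.

### 2.3. A Hilbert-type inequality with hexagonal constant

Let $\boldsymbol x_1,\dots,\boldsymbol x_r\in\mathbb R^2$ be distinct and $1$-separated. For $j\neq\ell$, put

$$
p_{j\ell}:=\frac6\pi\arccos\min\Bigl\{1,\frac{\sqrt3}2|\boldsymbol x_j-\boldsymbol x_\ell|\Bigr\}\in[0,1],\qquad\eta_j:=1-\frac16\sum_{\ell\ne j}p_{j\ell}^3 .
$$

We show in Lemma 3.2 that $\sum_{\ell\neq j} p_{j\ell}\le6$. Hence the *defect* $\eta_j$ lies in $[0,1]$. It vanishes exactly when $\boldsymbol x_j$ has six neighbors at distance $1$.

**Theorem 2.8 (Hexagonal inequality).** *For every $s>2$ there is $c_s>0$ such that, for every finite $1$-separated planar set and every $\boldsymbol a\in\mathbb C^r$,*

$$
\sum_{j\ne\ell}\frac{|a_j||a_\ell|}{|\boldsymbol x_j-\boldsymbol x_\ell|^s}\le\sum_{j}\bigl(Z(s)-c_s\eta_j\bigr)|a_j|^2\le Z(s)\|\boldsymbol a\|_2^2.\tag{5}
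$$

*The constant $Z(s)$ is best possible.*

On the line, the corresponding constant $2\zeta(s)$ follows by comparing distances term by term with those of $\mathbb Z$. That comparison fails in the plane. The center of a regular decagon of side $1$ has ten neighbors closer than $\sqrt3$, whereas a point of $\Lambda$ has six.

**Remark 2.9 (Hard disks).** Take $a_j=1$ in (5), and use (9) below. For every $s>2$, the minimum of $-\sum_{j<\ell}|\boldsymbol x_j-\boldsymbol x_\ell|^{-s}$ over $1$-separated sets of $r$ points is $-(Z(s)/2+o(1))\,r$. The mean defect of the minimizers tends to zero.

## 3. A hexagonal bracketing principle

We first prove the analogue of (5) for the Green function

$$
Y(\boldsymbol x):=\frac1{2\pi}K_0(m|\boldsymbol x|)
$$

of $m^2-\nabla^2$, with $m>0$ fixed. Integration in $m$ then produces the inverse powers. All functions in this section are real, and $(t,\omega)$ are polar coordinates. For an open set $\Omega$, write

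$$
Q_\Omega(u,v):=\int_\Omega\bigl(\langle\nabla u,\nabla v\rangle+m^2uv\bigr),\qquad Q_\Omega(u):=Q_\Omega(u,u).
$$

### 3.1. Smeared charges and the regular cell

Let $\sigma_{\boldsymbol x}$ be the uniform probability measure on the circle of radius $1/4$ about $\boldsymbol x$, and put $\sigma:=\sigma_0$. Its potential is

$$
U(\boldsymbol x):=Y*\sigma(\boldsymbol x)=\frac1{2\pi}I_0\bigl(m\min\{|\boldsymbol x|,\tfrac14\}\bigr)\,K_0\bigl(m\max\{|\boldsymbol x|,\tfrac14\}\bigr).
$$

This function is positive and Lipschitz, decays exponentially together with its gradient, and solves $(m^2-\nabla^2)U=\sigma$. Set $b_m:=I_0(m/4)$ and $C_0:=\int U\,\mathrm d\sigma$. Since $U=b_mY$ outside the circle,

$$
\int U(\cdot-\boldsymbol x)\,\mathrm d\sigma_{\boldsymbol y}=b_m^2\,Y(\boldsymbol x-\boldsymbol y)\qquad(|\boldsymbol x-\boldsymbol y|\ge1).\tag{6}
$$

Let $\mathcal H$ be the Voronoi cell of $0$ in $\Lambda$, a regular hexagon with inradius $1/2$ and circumradius $1/\sqrt3$. Define

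$$
w:=\sum_{\boldsymbol\lambda\in\Lambda}U(\cdot-\boldsymbol\lambda).
$$

Reflection in any side of $\mathcal H$ preserves $\Lambda$, and $w$ is smooth near $\partial\mathcal H$. Its normal derivative therefore vanishes there. Green's formula gives $Q_{\mathcal H}(w,v)=\int v\,\mathrm d\sigma$ for every Lipschitz function $v$ on $\mathcal H$. In particular, by (6),

$$
C:=Q_{\mathcal H}(w)=C_0+b_m^2\sum_{\boldsymbol\lambda\ne0}Y(\boldsymbol\lambda).\tag{7}
$$

Let $A:=\int_{\mathcal H}t^{-2}(\partial_\omega w)^2\le C$ be the angular part of this energy. We claim that $A>0$. Otherwise $w$, which is analytic for $1/4<t<3/4$, would be radial on that annulus. The boundary condition would then force $\partial_tw=0$ for $1/2<t<1/\sqrt3$. This contradicts $\nabla^2w=m^2w>0$.

### 3.2. Angular compression

For $0<p\le1$, consider the right triangle

$$
S_p:=\Bigl\{(t,\omega):\ 0<\omega<\frac{p\pi}6,\quad 0<t\cos\omega<\frac1{\sqrt3}\cos\frac{p\pi}6\Bigr\}.
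$$

Its hypotenuse has length $1/\sqrt3$, and $S_1$ is one twelfth of $\mathcal H$.

**Lemma 3.1.** *Every Lipschitz function $u$ on $S_p$ satisfies*

$$
\Bigl(\frac1{2\pi}\int_0^{p\pi/6}u(\tfrac14,\omega)\,\mathrm d\omega\Bigr)^2\le\frac p{12}\bigl(C-A+p^2A\bigr)\,Q_{S_p}(u).
$$

*Proof.* For $0<\omega<\pi/6$,

$$
\frac{\partial}{\partial p}\log\frac{\cos(p\pi/6)}{\cos(p\omega)}=\omega\tan(p\omega)-\frac\pi6\tan\frac{p\pi}6\le0 .
$$

Hence the map $(t,\omega)\mapsto(t,p\omega)$ sends $S_1$ into $S_p$. It is Lipschitz and injective, and it multiplies areas by $p$.

Set $v(t,\omega):=u(t,p\omega)$ on $S_1$, and extend $v$ to $\mathcal H$ by the twelve symmetries of the hexagon. These also preserve $w$, so

$$
\frac1{2\pi}\int_0^{p\pi/6}u(\tfrac14,\omega)\,\mathrm d\omega=\frac p{12}\int v\,\mathrm d\sigma=p\,Q_{S_1}(w,v).
$$

Write the angular term of $Q_{S_1}(w,v)$ as $(p\,t^{-1}\partial_\omega w)(p^{-1}t^{-1}\partial_\omega v)$. By the Cauchy–Schwarz inequality, $Q_{S_1}(w,v)^2$ is at most the product of

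$$
\int_{S_1}\Bigl((\partial_tw)^2+\frac{p^2}{t^2}(\partial_\omega w)^2+m^2w^2\Bigr)=\frac{C-A+p^2A}{12}
$$

and

$$
\int_{S_1}\Bigl((\partial_tv)^2+\frac1{p^2t^2}(\partial_\omega v)^2+m^2v^2\Bigr)\le\frac1p\,Q_{S_p}(u).
$$

The last inequality follows from the change of variables and the inclusion above. Multiplying by $p^2$ proves the lemma. ∎

### 3.3. Dissection of an arbitrary cell

Let $\Omega_j$ be the open Voronoi cell of $\boldsymbol x_j$ in a finite $1$-separated set.

**Lemma 3.2.** *We have $\sum_{\ell\ne j}p_{j\ell}\le6$, and every Lipschitz function $u$ with $Q_{\Omega_j}(u)<+\infty$ satisfies*

$$
\Bigl(\int u\,\mathrm d\sigma_{\boldsymbol x_j}\Bigr)^2\le(C-A\eta_j)\,Q_{\Omega_j}(u).
$$

*Proof.* Translate so that $\boldsymbol x_j=0$. For $\ell\ne j$, let $\mathcal A_\ell$ be the open arc of directions making an angle smaller than $p_{j\ell}\pi/6$ with $\boldsymbol x_\ell$. It is empty when $p_{j\ell}=0$. A point $\boldsymbol z$ with $|\boldsymbol z|=1/\sqrt3$ satisfies $|\boldsymbol z-\boldsymbol x_\ell|<|\boldsymbol z|$ exactly when its direction lies in $\mathcal A_\ell$.

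These arcs are pairwise disjoint. Indeed, if the direction of such a point belonged to both $\mathcal A_\ell$ and $\mathcal A_n$, then

$$
3\le|\boldsymbol x_\ell|^2+|\boldsymbol x_n|^2+|\boldsymbol x_\ell-\boldsymbol x_n|^2\le3\bigl(|\boldsymbol z|^2+|\boldsymbol z-\boldsymbol x_\ell|^2+|\boldsymbol z-\boldsymbol x_n|^2\bigr)<3 .
$$

The middle inequality holds because the centroid minimizes the sum of squared distances to three points. Adding the arc lengths gives $\sum_\ell p_{j\ell}\le6$.

Next, if $|\boldsymbol z|<1/\sqrt3$ and $|\boldsymbol z-\boldsymbol x_\ell|\le|\boldsymbol z|$, then the direction of $\boldsymbol z$ lies in $\mathcal A_\ell$. Inside the open disk of radius $1/\sqrt3$, the cell is therefore described as follows.

- Over a nonempty arc $\mathcal A_\ell$, it is cut only by the bisector of $0$ and $\boldsymbol x_\ell$. Up to a null set, it consists of two mirror copies of $S_{p_{j\ell}}$.
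- Over the remaining directions, it contains the whole circular sector. Given $0<\varepsilon<1$, divide these sectors into pieces of opening $p\pi/6$ with $p\le\varepsilon$. Each piece contains a copy of $S_p$.

We obtain finitely many disjoint triangles $S^{(i)}\subset\Omega_j$ with apex $0$, whose directions cover the circle up to finitely many points. Their parameters satisfy

$$
\sum_ip_i=12,\qquad\frac1{12}\sum_ip_i^3\le1-\eta_j+\varepsilon^2 .
$$

Lemma 3.1 and the Cauchy–Schwarz inequality give

$$
\Bigl(\int u\,\mathrm d\sigma\Bigr)^2\le\Bigl(\sum_i\frac{p_i}{12}(C-A+p_i^2A)\Bigr)\sum_iQ_{S^{(i)}}(u)\le(C-A\eta_j+A\varepsilon^2)\,Q_{\Omega_j}(u).
$$

Let $\varepsilon\to0$. ∎

### 3.4. Proof of Theorem 2.8

*Step 1: The Green kernel.* We may assume that $a_j\ge0$. Put $u:=\sum_ja_jU(\cdot-\boldsymbol x_j)$ and $B:=Q_{\mathbb R^2}(u)$. The equation for $U$ and (6) give

$$
B=\sum_ja_j\int u\,\mathrm d\sigma_{\boldsymbol x_j}=C_0\sum_ja_j^2+b_m^2\sum_{j\ne\ell}a_ja_\ell\,Y(\boldsymbol x_j-\boldsymbol x_\ell).
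$$

The Voronoi cells are disjoint, so Lemma 3.2 also gives

$$
B\le\sum_ja_j(C-A\eta_j)^{1/2}Q_{\Omega_j}(u)^{1/2}\le\Bigl(\sum_j(C-A\eta_j)a_j^2\Bigr)^{1/2}B^{1/2}.
$$

Thus $B\le\sum_j(C-A\eta_j)a_j^2$. Insert (7) and cancel the self-energy $C_0$. With $c(m):=2\pi A/b_m^2>0$, we obtain

$$
\sum_{j\ne\ell}a_ja_\ell K_0(m|\boldsymbol x_j-\boldsymbol x_\ell|)+c(m)\sum_j\eta_ja_j^2\le\sum_{\boldsymbol\lambda\ne0}K_0(m|\boldsymbol\lambda|)\ \sum_ja_j^2.\tag{8}
$$

*Step 2: Inverse powers.* By [21, Eq. (10.43.19)],

$$
\int_0^{+\infty}K_0(mt)\,m^{s-1}\,\mathrm dm=2^{s-2}\Gamma(s/2)^2\,t^{-s}.
$$

All terms in (8) are nonnegative and measurable in $m$. Integrating them gives (5), with

$$
c_s:=\frac{1}{2^{s-2}\Gamma(s/2)^{2}}\int_0^{+\infty}c(m)\,m^{s-1}\,\mathrm dm>0 .
$$

The case $r=1$, where $\eta_1=1$, shows that $c_s\le Z(s)<+\infty$.

*Step 3: Sharpness.* Let $\boldsymbol y_1,\dots,\boldsymbol y_r$ be $r$ points of $\Lambda$ nearest to the origin. Each fixed $\boldsymbol\lambda\neq0$ occurs as a difference $\boldsymbol y_j-\boldsymbol y_\ell$ at most $r$ times, and at least $r-O_{\boldsymbol\lambda}(\sqrt r)$ times. Therefore, for every $s>0$,

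$$
\lim_{r\to+\infty}\frac1r\sum_{j\ne\ell}|\boldsymbol y_j-\boldsymbol y_\ell|^{-s}=Z(s).\tag{9}
$$

For $s>2$, equal amplitudes show that the constant cannot be lowered. ∎

## 4. Sampling and proofs of the spectral bounds

### 4.1. The upper bound

The entries of $T^{-2}\boldsymbol\Phi_{\boldsymbol\tau}^*\boldsymbol\Phi_{\boldsymbol\tau}$ are the values $G_T(\boldsymbol\tau_j-\boldsymbol\tau_\ell)$ of

$$
G_T(\boldsymbol x):=T^{-2}\sum_{\boldsymbol k\in\mathbb Z^2}f(\boldsymbol k/T)\,\mathrm e^{-2\pi\mathrm i\langle\boldsymbol k/T,\boldsymbol x\rangle}.
$$

**Lemma 4.1 (Sampling).** *Under the assumptions of Theorem 2.2, this series converges absolutely and*

$$
G_T(\boldsymbol x)=\sum_{\boldsymbol q\in\mathbb Z^2}h(|\boldsymbol x+T\boldsymbol q|).
$$

*In that case, and also when $f$ is compactly supported and Riemann integrable, $G_T(\boldsymbol x)\to h(|\boldsymbol x|)$ for every $\boldsymbol x$ as $T\to+\infty$.*

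The proof is in Appendix A.

*Proof of Theorem 2.2(i).* Fix a $\Delta$-admissible configuration. The points $\Delta^{-1}(\boldsymbol\tau_j+T\boldsymbol q)$ form a $1$-separated periodic set. Let $\eta_j$ be the defect of $\Delta^{-1}\boldsymbol\tau_j$ in this set.

Apply (5) to the points with $\boldsymbol q\in\{1,\dots,M\}^2$, giving amplitude $|a_j|$ to each copy of $\boldsymbol\tau_j$. Removing the other points can only increase the defects. Each fixed difference of indices $\boldsymbol q$ occurs $(1-o(1))M^2$ times. Dividing by $M^2$ and letting $M\to+\infty$ therefore yields

$$
\sum_{j,\ell,\boldsymbol q}{}'\ \frac{|a_j||a_\ell|}{|\boldsymbol\tau_j-\boldsymbol\tau_\ell+T\boldsymbol q|^s}\le\Delta^{-s}\sum_j\bigl(Z(s)-c_s\eta_j\bigr)|a_j|^2 ,
$$

where the prime omits the terms with $j=\ell$ and $\boldsymbol q=0$. In the expansion given by Lemma 4.1, the omitted terms contribute $E\|\boldsymbol a\|_2^2$. Hence

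$$
\Bigl|T^{-2}\|\boldsymbol\Phi_{\boldsymbol\tau}\boldsymbol a\|_2^2-E\|\boldsymbol a\|_2^2\Bigr|\le\frac{N_s(\Delta)}{\Delta^s}\sum_j\bigl(Z(s)-c_s\eta_j\bigr)|a_j|^2.\tag{10}
$$

Since $\eta_j\geq0$, this proves (i). ∎

Inequality (10) also describes nearly extremal nodes. If a unit vector attains a fraction $1-\varepsilon$ of a nonzero bound in (i), then $\sum_j\eta_j|a_j|^2\le\varepsilon Z(s)/c_s$. For small $\varepsilon$, most of its mass thus lies on nodes with six neighbors at distance close to $\Delta$.

### 4.2. Construction of extremal nodes

Suppose that either case of Lemma 4.1 applies. A finite $\Delta$-separated subset of $\mathbb R^2$ is $\Delta$-admissible for all large $T$. Taking equal amplitudes and letting $T\to+\infty$ gives

$$
\mathcal E^\pm(\Delta)\ge\pm\frac1r\sum_{j\ne\ell}h(|\boldsymbol\tau_j-\boldsymbol\tau_\ell|).\tag{11}
$$

When $h$ oscillates, the terms of this sum may cancel. The next lemma aligns all $\binom r2$ phases, although only $2r$ coordinates are available.

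**Lemma 4.2 (Phase alignment).** *Let $P$ be real and almost periodic, and let $J\subset\mathbb R$ be an open set meeting its range. Let $\mathcal D$ be a nonempty open set of $r$-tuples of distinct points of $\mathbb R^2$. For every sufficiently large $\Delta$, there is $\boldsymbol z\in\mathcal D$ such that*

$$
P(\Delta|\boldsymbol z_j-\boldsymbol z_\ell|)\in J\qquad\text{for all }j\ne\ell .
$$

*Proof.* Choose $t_0$ and $\varepsilon>0$ with $[P(t_0)-3\varepsilon,P(t_0)+3\varepsilon]\subset J$. Choose a trigonometric polynomial $P_0$, with frequencies $\beta_1,\dots,\beta_n$, such that $\|P-P_0\|_\infty<\varepsilon$.

Put $\iota(t):=(\mathrm e^{\mathrm i\beta_1t},\dots,\mathrm e^{\mathrm i\beta_nt})$, and let $\mathbb G$ be the closure of $\iota(\mathbb R)$. This is a compact abelian group, and $P_0$ is a continuous function of $\iota(t)$. Hence $\iota(t_0)$ has an open neighborhood $\mathcal O\subset\mathbb G$ such that $\iota(t)\in\mathcal O$ implies $P(t)\in J$.

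Draw $\boldsymbol z$ uniformly from a ball contained in $\mathcal D$. We claim that the law of

$$
\bigl(\iota(\Delta|\boldsymbol z_j-\boldsymbol z_\ell|)\bigr)_{j<\ell}\in\mathbb G^{\binom r2}
$$

converges weakly to Haar measure as $\Delta\to+\infty$. Since $\iota$ has dense image, a nontrivial character takes at this element the value $\mathrm e^{\mathrm i\Delta F(\boldsymbol z)}$, where

$$
F(\boldsymbol z)=\sum_{j<\ell}\beta_{j\ell}|\boldsymbol z_j-\boldsymbol z_\ell|
$$

and the real numbers $\beta_{j\ell}$ are not all zero.

The function $F$ is real analytic on the set of tuples of distinct planar points, which is open, dense and connected. It is not constant there. Otherwise it would be constant everywhere by continuity, whereas it is not differentiable at a tuple whose only coincidence is $\boldsymbol z_j=\boldsymbol z_\ell$ with $\beta_{j\ell}\ne0$.

Thus $\nabla F\ne0$ almost everywhere, and $F(\boldsymbol z)$ has a density. By the Riemann–Lebesgue lemma, the mean of $\mathrm e^{\mathrm i\Delta F(\boldsymbol z)}$ tends to zero. Weyl's criterion proves the claim. The open set $\mathcal O^{\binom r2}$ has positive Haar measure, so it is reached with positive probability for all large $\Delta$. ∎

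**Proposition 4.3 (Lower bound).** *Suppose that either case of Lemma 4.1 applies and that (4) holds for some $s>0$. For either sign, if $\sup(\pm P)>0$, then*

$$
\liminf_{\Delta\to+\infty}\Delta^s\mathcal E^\pm(\Delta)\ge Z(s)\sup(\pm P).
$$

*Proof.* Fix $0<b<b'<\sup(\pm P)$ and $\varepsilon>0$. Let $\boldsymbol y_1,\dots,\boldsymbol y_r$ be the hexagonal patch of (9). Let $\mathcal D$ be the set of tuples satisfying

$$
|\boldsymbol y_j-\boldsymbol y_\ell|<|\boldsymbol z_j-\boldsymbol z_\ell|<(1+\varepsilon)|\boldsymbol y_j-\boldsymbol y_\ell|\qquad(j\ne\ell).
$$

It is open and contains $(1+\varepsilon/2)\boldsymbol y$. For all large $\Delta$, Lemma 4.2 provides $\boldsymbol z\in\mathcal D$ with $\pm P(\Delta|\boldsymbol z_j-\boldsymbol z_\ell|)>b'$ for every $j\ne\ell$.

The nodes $\boldsymbol\tau_j:=\Delta\boldsymbol z_j$ are $\Delta$-separated. By (4), once $\Delta$ is large enough,

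$$
\pm h(|\boldsymbol\tau_j-\boldsymbol\tau_\ell|)\ge b\,(1+\varepsilon)^{-s}\Delta^{-s}|\boldsymbol y_j-\boldsymbol y_\ell|^{-s}.
$$

Insert this into (11) and take the lower limit in $\Delta$. Then let $r\to+\infty$ using (9), and finally let $\varepsilon\to0$ and $b\uparrow\sup(\pm P)$. ∎

The separation of these examples can be made exactly $\Delta$ by adding a distant pair of nodes with zero amplitudes.

### 4.3. Completion of the proofs

*Proof of Theorem 2.2(ii) and (iii).* Condition (4) gives $\limsup_{\Delta\to+\infty}N_s(\Delta)\le\|P\|_\infty$. Part (i) and Proposition 4.3 then give the stated limits of $\mathcal E$ and $\mathcal E^\pm$.

For large $\Delta$, every admissible configuration satisfies

$$
\kappa_2(\boldsymbol\Phi_{\boldsymbol\tau})\le\sqrt{\frac{E+\mathcal E}{E-\mathcal E}}=1+\frac{\mathcal E}E+O(\mathcal E^2).
$$

For the converse, take the two node sets constructed in Proposition 4.3 for the two signs. Translate one of them so that their union is $\Delta$-separated, and let $T\to+\infty$. Testing with equal amplitudes on each set separately bounds the largest eigenvalue from below and the smallest from above. This gives the matching lower bound for $\sup\kappa_2$. ∎

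*Proof of Theorem 2.1.* By (B.2), $N_{5/2}(\Delta)\le V/(2\pi^2)$, so Theorem 2.2(i) gives (2). By (B.3), Theorem 2.2(ii) gives (3).

For optimality, take

$$
\varphi(\rho)=\begin{cases}\log\sqrt2,&0\le\rho\le1,\\ \log(\sqrt2/\rho),&1\le\rho\le\sqrt2,\\0,&\rho\ge\sqrt2.\end{cases}
$$

Then $\mu=\delta_{\sqrt2}-\delta_1$. Since $\sqrt2$ is irrational, Kronecker's theorem shows that the function $P$ in (B.3) satisfies $\sup P=-\inf P=V/(2\pi^2)$. Theorem 2.2(iii) yields

$$
\frac{\Delta^{5/2}\mathcal E^\pm(\Delta)}V\longrightarrow\gamma .
$$

Replacing $(\varphi,\Delta)$ by $(\varphi(\cdot/R),\Delta/R)$ multiplies $\mathcal E^\pm$ by $R^2$ and $V$ by $R^{-1/2}$, so it leaves this quotient unchanged. The value $\gamma$ is therefore approached at any prescribed separation, which proves (ii). ∎

## 5. Discussion and perspectives

For continuous planar profiles of finite second-order variation, the estimate (2) has the optimal constant at every separation. For a fixed continuous profile whose kernel has an almost periodic tail of order $t^{-s}$ with $s>2$, the leading worst-case error is the product of two factors. One is the amplitude of the tail, and the other is the hexagonal sum $Z(s)$. No argument that uses only the separation can give a smaller leading term.

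Three questions are not settled here.

- For profiles with jumps, the kernel is not absolutely summable, and the true rate depends on cancellation among distant nodes. Remark 2.7 gives only a lower bound.
- The Gaussian is not a positive mixture of the kernels $K_0(mt)$. We do not know whether the hexagonal lattice maximizes its largest Gram eigenvalue at every separation, although Corollary 2.6 shows that it does so asymptotically.
- The dissection in Lemma 3.2 is lossless because equilateral triangles tile the plane. In dimension $d\ge3$, the best constant for $|\boldsymbol x-\boldsymbol y|^{-s}$ would require a different geometric argument.

## Appendix A. Poisson summation

We prove Lemma 4.1. Since $|h(t)|=O((1+t)^{-s})$ with $s>2$, the transform $\widehat f$ is integrable. As $f$ is continuous, Fourier inversion holds at every point.

The series $\sum_{\boldsymbol q}\widehat f(\boldsymbol x+T\boldsymbol q)$ converges locally uniformly to a continuous periodic function. Its Fourier coefficients are $T^{-2}f(\boldsymbol k/T)\ge0$. Its Fejér means at the origin are bounded, so these coefficients are summable by monotone convergence. The periodic function therefore equals $G_T$.

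For fixed $\boldsymbol x$, the terms with $\boldsymbol q\ne0$ contribute $O(T^{-s})$ as $T\to+\infty$. In the compactly supported, Riemann integrable case, $G_T(\boldsymbol x)$ is a Riemann sum for $\widehat f(\boldsymbol x)$. This proves the convergence statement in both cases.

## Appendix B. The kernel of a profile of finite second-order variation

Let $\varphi$ be as in Theorem 2.1. For every $L>0$, we have $|\mu|(]0,L])\le V\sqrt L$. Hence $\rho\varphi'(\rho)$ has a limit as $\rho\to0^+$. This limit is zero, because otherwise $\varphi$ would be unbounded near the origin.

Let $\psi$ be a test function on $\mathbb R^2$, and let $\bar\psi(\rho)$ be its mean over the circle of radius $\rho$. Integrate by parts twice on $[\varepsilon,+\infty[$ and let $\varepsilon\to0$. The boundary terms vanish in the limit, and

$$
\int_{\mathbb R^2}f\,\nabla^2\psi=2\pi\int_0^{+\infty}\varphi\,(\rho\bar\psi')'\,\mathrm d\rho=2\pi\int_{]0,+\infty[}\bar\psi\,\mathrm d\mu .
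$$

Thus $\nabla^2f$ is the tempered measure $\mathrm d\mu(\rho)\,\mathrm d\omega$.

The restriction of this measure to $\rho\le L$ has Fourier transform $2\pi\int_{]0,L]}J_0(2\pi\rho|\boldsymbol x|)\,\mathrm d\mu(\rho)$. We use the classical bound [22, Theorem 7.31.2]

$$
|J_0(y)|\le\sqrt{\frac2{\pi y}}\qquad(y>0).
$$

Together with $V<+\infty$, it shows that these transforms converge locally uniformly away from the origin as $L\to+\infty$. Therefore

$$
h(t)=-\frac1{2\pi t^2}\int_{]0,+\infty[}J_0(2\pi\rho t)\,\mathrm d\mu(\rho)\qquad(t>0).\tag{B.1}
$$

The same bound gives

$$
|h(t)|\le\frac V{2\pi^2}\,t^{-5/2}.\tag{B.2}
$$

Finally, $\sqrt{\pi y/2}\,J_0(y)-\cos(y-\pi/4)$ is bounded and tends to zero as $y\to+\infty$ [21, Eq. (10.17.3)]. Dominated convergence in (B.1) yields

$$
t^{5/2}h(t)=-\frac1{2\pi^2}\int_{]0,+\infty[}\rho^{-1/2}\cos\Bigl(2\pi\rho t-\frac\pi4\Bigr)\mathrm d\mu(\rho)+o(1).
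$$

The absolutely continuous part of $\mu$ contributes $o(1)$ by the Riemann–Lebesgue lemma. If there is no singular continuous part, condition (4) thus holds with $s=5/2$ and the uniformly convergent series

$$
P(t)=-\frac1{2\pi^2}\sum_{\rho>0}\frac{\mu(\{\rho\})}{\sqrt\rho}\cos\Bigl(2\pi\rho t-\frac\pi4\Bigr).\tag{B.3}
$$
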